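# Bayesian Completeness of Selective State Spaces: A Pitman–Koopman–Darmois Theorem for Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state space models (SSMs) update their state linearly, which is usually regarded as a concession to parallel hardware. We show that Bayes' rule itself produces this form. Consider a prior over stationary processes with analytic densities and fading memory; no latent model is assumed. Suppose that recurrent networks with $n$ state variables and arbitrary continuous updates can approximate the Bayes predictor arbitrarily well, both forward and backward in time. We prove that a selective SSM with $O(n^4)$ state variables then computes it exactly, almost surely, at every context length. The model consists of a short buffer, one product of input-dependent matrices, and $n+1$ running sums. For time-reversible tasks the forward hypothesis suffices: either a selective SSM is exactly Bayes-optimal, or no recurrent architecture of fixed width approximates the Bayes predictor arbitrarily well. This extends the Pitman–Koopman–Darmois theorem from samples to sequences. The backward hypothesis cannot be dropped. We exhibit a stationary process whose Bayes predictor is a two-unit tanh network that selective SSMs of fixed size cannot approximate.

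## 1 Introduction

There are two common accounts of in-context learning (ICL). In the first, a model pools its context into an empirical loss and minimizes it [3]. In the second, it updates a posterior. Zhang and Xing [1] proposed the second account for selective SSMs such as Mamba [2]. They start from the observation that the Kalman filter is a linear recurrence, and they ask for an extension to nonlinear systems and for a principle linking statistical to computational efficiency.

The linearity of the Kalman filter could be an accident of Gaussian noise. Bayesian updating is nonlinear in general, and a nonlinear recurrent network might carry out exact inference where no selective SSM can. We therefore ask the converse question: *if Bayes-optimal prediction is possible with bounded memory at all, is it possible with a selective SSM?*

For independent observations the answer is classical. By the Pitman–Koopman–Darmois theorem [4], a sufficient statistic of bounded dimension can, under regularity conditions, be taken to be a sum over the observations. We prove the counterpart for dependent observations, in which a matrix product joins the sum. Our contributions are threefold.

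First, we define forward and backward *predictive dimensions* of a prior. They bound from below the memory of any predictor, measured in real coordinates or in bits (Lemma 1).

Second, we prove that when both dimensions are finite, one selective SSM is exactly Bayes-optimal at all context lengths (Theorem 1). This is the main result. Its hypotheses contain no linear, Gaussian or finite-state structure.

Third, we show that one finite dimension is not enough (Theorem 2). Within our setting, nonlinear recurrence can reach a Bayes predictor that selective SSMs cannot, but only when predicting the reversed sequence requires unbounded memory.

## 2 Related Work

### 2.1 In-Context Learning as Bayesian Filtering

The claims of [1] are asymptotic and concern linear Gaussian state space models (LG-SSMs); we do not use them. Other work gives generalization bounds for learned selective filters [5], asymptotically efficient adaptive Kalman filters [6], and Mamba constructions for Markov chains [7].

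The closest positive results are the parallel Bayesian smoothers of Särkkä and García-Fernández [8] and Kalman Linear Attention [9], which writes the precision update as a product of $2\times2$ matrices. These works obtain finite-dimensional scans from the formulas of particular models. We derive a scan from a bound on memory.

### 2.2 Expressivity of State Space Models

Selective SSMs are universal when their width may grow [10]. At fixed size they face circuit [11], Lie-algebraic [12] and communication [13] obstructions. Our Theorem 2 shares with [13] the idea of summarizing a block of inputs by the affine map it induces.

Classical realization theory writes a process as a matrix product when its predictive laws span a finite-dimensional *vector space* [14, 15]. That condition already fails for the Kalman filter. We require only that the predictive laws form a finite-dimensional *manifold*, in each direction of time.

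### 2.3 Sufficiency and Finite-Dimensional Filters

In discrete time, finite-dimensional filters are known to force exponential families of observation and posterior laws [16, 17], and there are constructive sufficient conditions [18]. These results do not linearize the recursion. In continuous time, the estimation algebra of Brockett and Clark [19] connects the filtering of diffusions with Lie theory. Alvarez [20] determines which cumulative residual losses admit an exact finite state. Arató [21] studied sufficient statistics for stationary Gaussian processes.

Forward and backward prediction can require different amounts of memory [22]. Our use of both directions was suggested by the rigidity of contact Anosov flows whose stable and unstable distributions are both smooth [23]. No result of that theory is needed here.

## 3 Problem Formulation and Preliminaries

Tokens lie in $X=\mathbb R^m$. A *word* is an element of some $X^t$, and $ab$ denotes concatenation. A task $\theta$ is a stationary ergodic law $P_\theta$ on $X^{\mathbb Z}$. Tasks are drawn from a prior $\pi$ of full support on a separable metric space $\Theta$.

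Write $p_\theta(u)$ for the density of a word $u$, and set
$$\ell_\theta=\log p_\theta,\qquad \bar p=\int p_\theta\,d\pi,\qquad \bar p(b\mid u)=\frac{\bar p(ub)}{\bar p(u)}.$$
The Bayes predictor sends a context $u$ to the next-token density $\bar p(\cdot\mid u)$. It determines the posterior predictive mean studied in [1].

We make two assumptions throughout. Let
$$\mathcal T_R=\{x\in X^{\mathbb Z}: |x_j|\le R(1+|j|)\text{ for all }j\},\qquad \mathcal T=\bigcup_R\mathcal T_R .$$

**(A1) Regularity.** Each $p_\theta$ is positive and real analytic on each $X^t$. For every $u$,
$$\int p_\theta(xu)\,dx=\int p_\theta(ux)\,dx=p_\theta(u),$$
and $p_\theta(u)$ is continuous in $\theta$. The mixture $\bar p$ is finite and $C^1$.

**(A2) Fading memory.** For each $\theta$ and $R\ge2$, the score $\nabla_{x_0}\ell_\theta(x_{-s:t})$ converges uniformly on $\mathcal T_R$ as $s,t\to\infty$ with $1/R\le s/t\le R$. Conditionally on any word, the sequence lies in $\mathcal T$ almost surely.

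No rate of forgetting is required, and no uniformity in $\theta$.

The *forward predictive dimension* is
$$n^+=\sup_u\ \dim\operatorname{span}\{\nabla_u\log\bar p(b\mid u): b\text{ a word}\}.$$
It counts the directions in which a change of context alters the law of the future. The *backward predictive dimension* $n^-$ is the same quantity for the time-reversed tasks.

A task is *reversible* if time reversal preserves its law. Examples are i.i.d. sequences, scalar stationary Gaussian processes, and hidden Markov models with a reversible hidden chain. For reversible tasks, $n^+=n^-$.

### 3.1 Model Architectures

**Recurrent predictor.** A recurrent predictor of width $n$ has a state $h_t=F(t,x_t,h_{t-1})\in\mathbb R^n$, with $h_0$ fixed. It outputs a density $\hat p(\cdot\mid x_{1:t})$ determined by $(t,h_t)$.

**Selective SSM.** A selective SSM of depth $Q$ is a recurrent predictor whose state splits into layers $h^1,\dots,h^Q$ with
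$$h^q_t=\overline A^q(t,x_t,h^{<q}_{t-1})\,h^q_{t-1}+\overline B^q(t,x_t,h^{<q}_{t-1}).$$
Gates may read the lower layers but not their own. As in [1], they are general matrices. A convolution buffer counts as a layer.

**Continuity.** Without some continuity, one real number could store the whole context. Call a set $\mathcal O$ of words a *domain* if:

- it contains the empty word and is closed under taking prefixes;
- each $\mathcal O_t=\mathcal O\cap X^t$ is open;
- for every $u\in\mathcal O$, we have $ux\in\mathcal O$ for almost every token $x$.

The set of all words is a domain, and every domain contains almost every word. A recurrent predictor is *regular* on $\mathcal O$ if $h_t$ is a continuous function of $x_{1:t}\in\mathcal O_t$. For a selective SSM we require this of the gates.

A class of predictors *approximates Bayes* if there is a domain $\mathcal O$ with the following property. For every $\varepsilon>0$ and every compact $K\subset\mathcal O$ of words of bounded length, some member that is regular on $\mathcal O$ satisfies
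$$|\log\hat p(x\mid u)-\log\bar p(x\mid u)|\le\varepsilon\qquad\text{for all }ux\in K.$$

### 3.2 Meta-Training Objective

Meta-training minimizes next-token log-loss over tasks drawn from $\pi$. The excess over the Bayes risk on the first $T$ tokens is
$$\mathcal E_T(\hat p)=\sum_{t<T}\mathbb E\,\mathrm{KL}\big(\bar p(\cdot\mid x_{1:t})\,\big\|\,\hat p(\cdot\mid x_{1:t})\big).$$

## 4 Main Theoretical Results

We first relate predictive dimension to memory. We then state the linearization theorem and show that it needs both of its dimension hypotheses.

### 4.1 Predictive Dimension as Memory

**Lemma 1 (Memory Lemma).** *Suppose $n^+>n$.*

*(a) Recurrent predictors of width $n$ do not approximate Bayes.*

*(b) There are $T$ and $c>0$ such that, for every $B$, every recurrent predictor whose state takes at most $2^B$ values has $\mathcal E_T\ge c\,4^{-B/(n+1)}$.*

*Proof Sketch.* Some $(n+1)$-dimensional disc of contexts has pairwise distinct futures. The Borsuk–Ulam theorem gives (a), as in [24], and a volume count gives (b); compare [20]. See Appendix A.1.

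### 4.2 Theorem 1: Linearization of Bounded-Memory Bayesian Prediction

**Theorem 1 (Linearization).** *Suppose $n^+,n^-\le n$, and put $L=(n+1)^2+1$. There are an analytic map $\overline A:X^L\to\mathbb R^{L\times L}$, tasks $\theta_0,\dots,\theta_n$, and a domain $\mathcal O$ with the following properties.*

*For $u=x_{1:t}$, let $W(u)$ consist of its first and last $L$ tokens, and let*
$$H(u)=\overline A(x_{t-L+1:t})\cdots\overline A(x_{2:L+1})\,\overline A(x_{1:L}),\qquad S(u)=\big(\ell_{\theta_i}(u)\big)_{i=0}^n .$$
*For $t<L$, take $W(u)=u$ and $H(u)=I$. Let $u,u'\in\mathcal O$ have the same length.*

*(a) If $W$ and $H$ agree on $u$ and $u'$, then for all tasks $\theta$ and all words $a,b$,*
$$\frac{p_\theta(aub)}{p_\theta(u)}=\frac{p_\theta(au'b)}{p_\theta(u')}.$$

*(b) If $S$ also agrees, then $p_\theta(aub)=p_\theta(au'b)$ for all $\theta,a,b$.*

*(c) The triple $(W,H,S)$ is the state of a selective SSM of depth three and dimension $2mL+L^2+n+1$. This model is regular on $\mathcal O$ and outputs $\bar p(\cdot\mid u)$ for every $u\in\mathcal O$. Changing the prior on $\Theta$ changes only its readout.*

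The model has $\mathcal E_T=0$ for all $T$. Hence every global minimizer of the population objective over selective SSMs of this size is exactly Bayes-optimal on the training horizon.

*Proof Intuition.* The linear structure is found in the scores $\sigma_j=\nabla_{x_j}\ell_\theta$, viewed as a sequence in $j$. There are three steps.

First, the past and the future each influence a window through about $n$ numbers. We show that the scores inside the window therefore lie in a space of dimension at most $(n+1)^2$ that depends on the window alone. In a longer window they must satisfy a linear relation. So all score sequences solve one linear recurrence, whose coefficients depend only on nearby tokens. These coefficients are the gates.

Second, suppose two words have the same ends and the same matrix product. Exchange them at one place in a periodic sequence. The resulting change of scores gives a solution of a periodic linear recurrence that decays in both directions. As in Floquet theory, such a solution is zero. The rest of the sequence therefore cannot distinguish the two words, and their likelihoods differ only by a factor depending on $\theta$.

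Third, the logarithms of these factors span a space of dimension at most $n+1$, so $n+1$ tasks suffice to detect them. Appendix A.2 gives the full proof.

**Corollary 1 (Completeness).** *The following are equivalent:*

1. *Both $n^+$ and $n^-$ are finite.*
2. *Recurrent predictors of some fixed width approximate Bayes in each direction of time.*
3. *In each direction of time, a selective SSM that is regular on some domain computes the Bayes predictor exactly on that domain.*

*For reversible tasks, each condition need only be checked forward. If the conditions fail for reversible tasks, then for every $n$ there are $T$ and $c>0$ such that achieving $\mathcal E_T\le\varepsilon$ requires at least $\frac{n+1}{2}\log_2(c/\varepsilon)$ bits of state.*

*Proof.* Theorem 1, applied in both directions, gives $1\Rightarrow3$. The implication $3\Rightarrow2$ is immediate, and Lemma 1(a) gives $2\Rightarrow1$. The last claim is Lemma 1(b). ∎

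### 4.3 Theorem 2: Separation Without Time Symmetry

**Task with nonlinear correlated noise.** Let $z_t$ be i.i.d. with density $\frac12\operatorname{sech}^2z$, and observe
$$x_t=z_t-\tfrac12\tanh z_{t-1}.$$

**Theorem 2 (Separation).** *This single task satisfies (A1) and (A2). Its Bayes predictor is computed exactly by the two-unit network*
$$\alpha_t=\tanh\big(x_t+\tfrac12\alpha_{t-1}\big),\qquad \beta_t=\tanh\big(x_t+\tfrac12\beta_{t-1}\big),\qquad(\alpha_0,\beta_0)=(-1,1).$$
*For every $Q$ and $n$, selective SSMs of depth $Q$ and width $n$ do not approximate Bayes. In particular, $n^+\le2$ and $n^-=\infty$.*

*Proof Strategy.* The likelihood is the integral of a derivative, which gives the filter. For the lower bound we go up one layer at a time. We maintain many contexts that the layers so far cannot distinguish, although their values of $\beta$ differ. A further block of tokens acts on the next layer through boundedly many numbers, and on $\beta$ through arbitrarily many. Lebesgue's covering theorem turns this into new indistinguishable contexts. See Appendix A.3.

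Theorem 2 allows the same gates, readouts and exceptional null sets as Theorem 1. It thus shows that these freedoms do not make Theorem 1 automatic.

## 5 Validation on Model Families

### 5.1 Independent Observations

For i.i.d. tasks the score at a token depends on that token alone. Stage 5 of Appendix A.2 then says that the functions $\theta\mapsto\partial_x\log p_\theta(x)$ span at most $n+1$ dimensions. Integrating in $x$ shows that the tasks form an exponential family, which is the classical conclusion [4].

### 5.2 Linear Gaussian State Space Models

For the task class of [1] there is an explicit criterion, and reversibility is not needed.

**Proposition 1.** *Let $\Theta$ be a compact set of parameters of stable LG-SSMs with positive definite observation noise, started in stationarity. Let $f_\theta$ be the spectral density of the observations. Then (A1) and (A2) hold, and the following are equivalent:*

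1. *$n^+<\infty$.*
2. *The functions $f_\theta^{-1}$ span a finite-dimensional space.*
3. *A regular selective SSM computes the Bayes predictor exactly on some domain.*

The proof is in Appendix B. It uses only that the $f_\theta$ form a compact family of rational, uniformly positive definite spectral densities. Appendix B also shows that the criterion fails for the correlated-noise family of [1]. On that family, no regular recurrent model is exactly optimal at all context lengths.

### 5.3 Discussion and Limitations

Theorem 1 is a representation theorem in exact arithmetic. The matrix gate is explicit, being built from minors of score matrices. We do not bound the cost of the readout or of the increments of $S$, and we claim neither numerical stability nor convergence of gradient training. The gates are dense, whereas those of Mamba are diagonal. Finite alphabets are outside our setting.

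## 6 Discussion and Future Work

### 6.1 Broader Implications

Both accounts of ICL appear in the normal form. The product $H$ filters for all tasks at once. The vector $-S$ pools the empirical log-losses of $n+1$ fixed tasks. Together with the buffer, they determine the posterior over tasks.

Each layer is an associative scan. Counting a gate or readout evaluation as one operation, all predictions on $k$ tokens therefore take $O(\log k)$ parallel steps. For reversible tasks, bounded memory thus implies parallelizability. This is a precise form of the link between statistics and computation sought in [1].

### 6.2 Future Directions

We do not know whether the bound $O(n^4)$ is sharp, or whether analyticity can be weakened to smoothness. It also remains to classify the processes with $n^+<\infty=n^-$.

### 6.3 Concluding Remarks

For stationary analytic tasks with fading memory, Bayesian prediction that needs only bounded memory in both directions of time always has a selective linear recurrence as a normal form. Linear Gaussian structure is not needed.

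## Appendix A.1: Complete Proof of Lemma 1 (Memory Lemma)

Choose $u_0\in X^t$ and words $b_0,\dots,b_n$ such that the functions $G_i(u)=\log\bar p(b_i\mid u)$ have independent gradients at $u_0$. Let $s=\max_i|b_i|$.

**Part (a).** Fix a domain $\mathcal O$. Independence is an open condition, so after a perturbation every $u_0b_i$ lies in $\mathcal O$. By the inverse function theorem, $G=(G_i)$ is injective on a small closed $(n+1)$-dimensional disc centered at $u_0$. Shrink the disc so that $ub_i\in\mathcal O$ throughout it. By compactness, antipodal boundary points satisfy $\|G(u)-G(u')\|_\infty\ge\delta$ for some $\delta>0$.

The Borsuk–Ulam theorem says that every continuous map $S^n\to\mathbb R^n$ identifies an antipodal pair. So every regular predictor of width $n$ has the same state on some such pair, and gives each $b_i$ the same conditional density after both. It therefore errs by at least $\delta/(2s)$ at a prefix of some $ub_i$. These prefixes form a compact set that does not depend on the predictor.

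**Part (b).** Replace $G_i(u)$ by the conditional probability that the continuation lies in a small ball around $b_i$. The gradients at $u_0$ remain independent. Hence, on a small neighborhood $U$ of $u_0$, the image of $\bar p(u)\,du$ under $G$ has a bounded density on $\mathbb R^{n+1}$.

The predictor's vector $\hat G(u)$ of the same probabilities takes at most $2^B$ values. For small $c'$, balls of radius $c'2^{-B/(n+1)}$ around these values carry at most half the mass of $U$. Thus
$$\mathbb E|G-\hat G|^2\ge c''4^{-B/(n+1)}.$$
Pinsker's inequality and the chain rule give $2\,\mathbb E|G_i-\hat G_i|^2\le\mathcal E_{t+s}$ for each $i$. ∎

## Appendix A.2: Complete Proof of Theorem 1 (Linearization)

Put $\nu=n+1$, so that $L=\nu^2+1$.

### Setup

We use two elementary facts.

**Generic rank.** A nonzero analytic function on $\mathbb R^r$ has a null zero set. So finitely many analytic vector functions that are independent at one point are independent almost everywhere. Equivalently, a bound on the dimension of their span on a set of positive measure holds everywhere.

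**Level sets.** Suppose the gradients of a family of $C^1$ functions span a space of maximal dimension at $u_0$. Choose members whose gradients form a basis there. Near $u_0$ they define a submersion with connected level sets, and every member of the family is constant on these sets. Conversely, a $C^1$ function that is constant on these sets has its gradient in the span.

**Limit scores.** Let $\sigma_j^\theta(x)$ be the limit in (A2) at position $j$. Shifts, and bounded changes of a fixed finite set of coordinates, map $\mathcal T_R$ into some $\mathcal T_{R'}$. Each $\mathcal T_R$ is compact in the product topology, and $\sigma_j^\theta$ is continuous on it, being a uniform limit. Uniform continuity of $\sigma_0^\theta$ and stationarity give
$$\sigma_j^\theta(x')-\sigma_j^\theta(x)\to0\quad\text{as }|j|\to\infty,\tag{1}$$
whenever $x,x'$ are bounded and differ in finitely many coordinates.

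**Replacing a word.** Fix $\theta$ and $u,u'\in X^t$. Let $x^v$ denote $x$ with the word $v$ placed in positions $1,\dots,t$. Integrating along the segment from $u$ to $u'$ and using (A2), we get
$$\begin{aligned}
D(x)&:=\lim_{r\to\infty}\big[\ell_\theta(x^{u'}_{-r:t+r})-\ell_\theta(x^{u}_{-r:t+r})\big]\\
&=\int_0^1\sum_{j=1}^t\sigma_j^\theta\big(x^{u+\tau(u'-u)}\big)\cdot(u'_j-u_j)\,d\tau .
\end{aligned}\tag{2}$$
The convergence is uniform on each $\mathcal T_R$, and so is that of each partial gradient. Hence $D$ is continuous on $\mathcal T_R$, and
$$\nabla_{x_j}D(x)=\sigma_j^\theta(x^{u'})-\sigma_j^\theta(x^u)\qquad(j\notin[1,t]).\tag{3}$$

Let $P_\theta^u$ be the law of the coordinates outside $[1,t]$ given $u$, defined by the densities $p_\theta(aub)/p_\theta(u)$. If likelihood ratios along a generating filtration converge to a finite limit almost surely under the numerator law, then that law is absolutely continuous, with the limit as its density [25]. By (A2) and (2),
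$$\frac{dP_\theta^{u'}}{dP_\theta^{u}}=e^{D}\,\frac{p_\theta(u)}{p_\theta(u')}.\tag{4}$$

### Stage 1: From the Bayes predictor to individual tasks

Define
$$\mathcal C^+(u)=\operatorname{span}_{\theta,b}\nabla_u\ell_\theta(ub),\qquad \mathcal C^-(u)=\operatorname{span}_{\theta,a}\nabla_u\ell_\theta(au).$$
We claim that
$$\dim\mathcal C^+(u)\le\nu,\qquad\dim\mathcal C^-(u)\le\nu\qquad\text{for every word }u.\tag{5}$$

Suppose first that $u,u'\in X^t$ satisfy $\bar p(b\mid u)=\bar p(b\mid u')$ for all $b$. By the ergodic theorem, for almost every $v\in X^t$ the empirical laws of the future converge to $P_\theta$ almost surely under $P^v_\theta$. By (4), this holds for every $v$. Thus $P_\theta$ is a measurable function of the future, and the joint posterior law of $P_\theta$ and the future is the same given $u$ as given $u'$.

Since $p_\theta$ is a measurable function of $P_\theta$, it follows that
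$$\frac{p_\theta(ub)}{\bar p(u)}=\frac{p_\theta(u'b)}{\bar p(u')}$$
for almost every $(\theta,b)$. Continuity in $b$, continuity in $\theta$ and full support extend this to all $(\theta,b)$.

Now apply the level-set fact to the family $\{\log\bar p(b\mid\cdot)\}_b$ on $X^t$. Its gradients span at most $n$ dimensions. By the last display, each function $u\mapsto\ell_\theta(ub)-\log\bar p(u)$ is constant on the local level sets. Hence $\dim\mathcal C^+\le n+1$ on an open set, and by generic rank everywhere. Time reversal gives the bound on $\mathcal C^-$.

The remaining stages use the dimension hypotheses only through (5).

### Stage 2: Two one-sided bounds give a two-sided bound

For $w\in X^L$, let
$$\mathcal C(w)=\operatorname{span}_{\theta,a,b}\nabla_w\ell_\theta(awb),$$
and let $\mathcal C_s(w)$ be the same span restricted to $|a|=s$. We claim that
$$\dim\mathcal C(w)\le\nu^2.\tag{6}$$

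Fix $s$. By (5) and generic rank, there are at most $\nu$ pairs $(\vartheta_i,b_i)$ such that the vectors $\nabla_{aw}\ell_{\vartheta_i}(awb_i)$ span $\mathcal C^+(aw)$ for almost every $(a,w)\in X^{s+L}$. Let $\mathrm{pr}_w$ be the projection onto the coordinates of $w$. For such $(a,w)$, and for all $\theta$ and $b$,
$$\nabla_w\ell_\theta(awb)\in\operatorname{span}_i\nabla_w\ell_{\vartheta_i}(awb_i)\subset\sum_i\mathrm{pr}_w\,\mathcal C^-(wb_i).$$
The space on the right does not depend on $a$ and has dimension at most $\nu^2$. For almost every $w$ the inclusion holds for almost every $a$, hence for all $a$ by continuity. So $\dim\mathcal C_s(w)\le\nu^2$ almost everywhere.

Almost every $w$ maximizes $\dim\mathcal C_{s+1}$. Near such a point, all the functions $w\mapsto p_\theta(xawb)$ with $x\in X$ and $|a|=s$ are constant on the associated level sets. Integrating over $x$ shows that $w\mapsto p_\theta(awb)$ is constant on them too. Hence $\mathcal C_s(w)\subset\mathcal C_{s+1}(w)$.

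For almost every $w$, then, $\mathcal C(w)$ is an increasing union of spaces of dimension at most $\nu^2$. Generic rank gives (6) for every $w$.

### Stage 3: The scores obey a linear recurrence

Let $d_j$ be the maximum over $w$ of the dimension of the projection of $\mathcal C(w)$ onto its first $j$ tokens. Then
$$0=d_0\le d_1\le\dots\le d_L\le L-1,$$
so $d_{j}=d_{j-1}=:d$ for some $j\le L$. A density cannot be constant in its first token, so $d\ge d_1\ge1$.

Choose a set $I$ of $d$ scalar coordinates among the first $j-1$ tokens, and $d$ generators of $\mathcal C$ as the columns of an analytic matrix $G(w)$, so that
$$\Delta(w):=\det G_I(w)\not\equiv0.$$
Here subscripts select rows.

If $\Delta(w)\ne0$, these columns, restricted to the first $j$ tokens, form a basis of the corresponding projection of $\mathcal C(w)$, because $d_j=d$. So every $v\in\mathcal C(w)$ agrees with $GG_I^{-1}v_I$ on the first $j$ tokens. Let $I+1$ denote $I$ shifted by one token, and let $G_1$ be the rows of the first token. Then
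$$v_{I+1}=M(w)v_I,\qquad v_1=E(w)v_I,\qquad\text{where }M=G_{I+1}G_I^{-1},\ \ E=G_1G_I^{-1}.$$

For $x\in\mathcal T$, the vector $(\sigma^\theta_{s+1}(x),\dots,\sigma^\theta_{s+L}(x))$ is a limit of generators of $\mathcal C(x_{s+1:s+L})$, so it belongs to that space. Let $y_s(x)\in\mathbb R^d$ be its $I$-coordinates. For every task, whenever $\Delta(x_{s+1:s+L})\neq0$,
$$y_{s+1}(x)=M(x_{s+1:s+L})\,y_s(x),\qquad \sigma^\theta_{s+1}(x)=E(x_{s+1:s+L})\,y_s(x).\tag{7}$$

Let $\mathcal O$ consist of the words $u$ for which there are $a,b\in X^L$ with $\Delta\ne0$ on every length-$L$ window of $aub$. By analyticity, almost every $(a,b)$ then works. This set contains the empty word, is open at each length, and is closed under prefixes. If $u\in\mathcal O$, then $\Delta$ evaluated on any window of $auxb$ is a nonzero analytic function of $(a,x,b)$. So $ux\in\mathcal O$ for almost every $x$, and $\mathcal O$ is a domain.

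Define
$$\overline A=\operatorname{diag}\big(G_{I+1}\operatorname{adj}G_I,\ \Delta\big),$$
padded with zeros to size $L$. This map is analytic. For $u\in\mathcal O_t$ with $t\ge L$, dividing the first block of $H(u)$ by the second recovers
$$M[u]:=M(u_{t-L+1:t})\cdots M(u_{1:L}).$$

### Stage 4: The matrix product determines the filter

We first record a fact about periodic recurrences.

**Claim.** *If $M_s\in\mathbb R^{d\times d}$ is periodic in $s\in\mathbb Z$, then the only solution of $\zeta_{s+1}=M_s\zeta_s$ that tends to zero at both ends is $\zeta=0$.*

*Proof.* Any $d+1$ solutions are linearly dependent. Indeed, the coefficient vectors that annihilate them at time $s$ form a nonzero subspace of $\mathbb R^{d+1}$. These subspaces increase with $s$, so their intersection is nonzero.

Suppose that a decaying solution has a nonzero entry. Take $d+1$ translates of it by widely spaced multiples of the period. Their values at the corresponding translates of that entry form a strictly diagonally dominant matrix. So they are independent solutions, a contradiction. ∎

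Now let $u,u'\in\mathcal O_t$ have the same $W$ and $H$, and fix $\theta$. We may assume $t>2L$, since otherwise $u=u'$.

**Periodic surroundings.** Take $r\ge L$ and $a,b\in X^r$. Let $x$ be the periodic sequence with repeating block $aub$, with one copy of $u$ in positions $1,\dots,t$. Put $x'=x^{u'}$. Every length-$L$ window of $x$ or $x'$ is a window of $aub$, $au'b$ or $ba$. So for almost every $(a,b)$, (7) holds at all positions of both sequences. Fix such a pair.

Since $W(u)=W(u')$, the windows of $x$ and $x'$ at positions $s+1,\dots,s+L$ agree for $s\le0$ and for $s\ge t-L$. Set
$$\zeta_s=y_s(x')-y_s(x)\qquad(s\le0),$$
and extend $\zeta$ to $s>0$ by the recurrence (7) of $x$. Then $\zeta$ solves that periodic recurrence on all of $\mathbb Z$. Because $M[u]=M[u']$,
$$\zeta_{t-L+1}=M[u']\,y_0(x')-M[u]\,y_0(x)=y_{t-L+1}(x')-y_{t-L+1}(x).$$
Hence $\zeta_s=y_s(x')-y_s(x)$ for all $s\ge t-L+1$ as well. By (1), $\zeta$ tends to zero at both ends, and the Claim gives $\zeta=0$. The second identity in (7) now yields
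$$\sigma_j^\theta(x^{u'})=\sigma_j^\theta(x^u)\qquad(j\notin[1,t]).\tag{8}$$

**Arbitrary surroundings.** Let $x\in\mathcal T_R$ have $x_{1:t}=u$. Choose $(a,b)$ as above within $1/r$ of $(x_{1-r:0},\,x_{t+1:t+r})$. The resulting periodic sequences lie in $\mathcal T_{R(1+t)+1}$ and converge to $x$ coordinatewise as $r\to\infty$. By continuity, (8) holds on all of $\mathcal T$.

By (3), $D$ is unchanged when finitely many coordinates are modified. The finite modifications of one point of $\mathcal T_R$ that stay in $\mathcal T_R$ are dense in it. So $D$ is a constant $\delta(\theta)$ on $\mathcal T$. The density (4) is then constant, hence equal to one. Comparing the continuous finite-dimensional densities gives
$$p_\theta(au'b)=e^{\delta(\theta)}\,p_\theta(aub)\qquad\text{for all words }a,b.\tag{9}$$
This proves (a).

### Stage 5: Finitely many likelihoods determine the rest

Let $\mathcal F$ be the span of the functions $\theta\mapsto\sigma_0^\theta(x)\cdot e$, for $x\in\mathcal T$ and $e\in\mathbb R^m$. We claim that $\dim\mathcal F\le\nu$. This uses only the bound on $\mathcal C^+$.

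Otherwise there are $x^i\in\mathcal T_R$, vectors $e_i$ and tasks $\vartheta_k$, with $0\le i,k\le\nu$, such that the matrix $[\sigma_0^{\vartheta_k}(x^i)\cdot e_i]$ is invertible. Concatenate the words $x^i_{-r:r}$ into one word $v_r$. Centered at the middle of its $i$th piece and padded with zeros, $v_r$ lies in $\mathcal T_R$ and converges to $x^i$. Its extents to the left and right tend to infinity with bounded ratio.

By (A2), the derivative of $\ell_{\vartheta_k}(v_r)$ at that middle token, in the direction $e_i$, converges to $\sigma_0^{\vartheta_k}(x^i)\cdot e_i$. For large $r$, the $\nu+1$ gradients $\nabla\ell_{\vartheta_k}(v_r)$ are therefore independent. This contradicts (5).

Choose $\theta_0,\dots,\theta_n$ such that an element of $\mathcal F$ vanishing at all of them is zero. By (2), the function $\delta$ in (9) is a pointwise limit of Riemann sums lying in $\mathcal F$. Since $\mathcal F$ is finite-dimensional, $\delta\in\mathcal F$.

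If $S(u)=S(u')$, then (9) with empty $a,b$ gives $\delta(\theta_i)=0$ for all $i$. Hence $\delta=0$, which proves (b).

### Stage 6: Assembling the model

The first layer stores $W$ using a shift register and $L$ slots that are written once. The second layer multiplies $H$ by $\overline A(x_{t-L+1:t})$ when $t\ge L$. The third layer adds
$$\big(\log p_{\theta_i}(x_t\mid x_{1:t-1})\big)_{i=0}^n$$
to $S$. By (a), on $\mathcal O$ this increment is a function of $t$, $x_t$ and the previous values of $W$ and $H$. It is therefore a legitimate gate. All gates are analytic functions of the word on $\mathcal O$.

By (b), the state at time $t$ determines $p_\theta(u)$ and $p_\theta(ux)$ for all $\theta$ and $x$. So it determines the predictive density under every prior for which that density is defined.

Finally, a continuous function that is constant on the fibers of a continuous map on a compact set descends continuously to the image. Since $\mathcal O_t$ is $\sigma$-compact, the increment and the readout are Borel on the reachable states. We extend them by constants elsewhere. This proves (c). ∎

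## Appendix A.3: Complete Proof of Theorem 2 (Separation)

### Part 1: The exact filter

The variables $e_t=\tanh z_t$ are i.i.d. uniform on $(-1,1)$. Put $\Phi_x(e)=\tanh(x+e/2)$, and let $\Phi_u$ be the composition along a word. Then $e_t=\Phi_{x_t}(e_{t-1})$. Given $e_{t-1}=e$, the density of $x_t$ is $\frac12\operatorname{sech}^2(x+e/2)=\Phi_x'(e)$. By the chain rule,
$$p(u)=\frac12\int_{-1}^1\Phi_u'(e)\,de=\frac{\beta(u)-\alpha(u)}2,\qquad \alpha(u)=\Phi_u(-1),\quad\beta(u)=\Phi_u(1).$$
A change of variables shows that the posterior of $e_t$ is uniform on $[\alpha_t,\beta_t]$. The predictive law is that of $z_{t+1}-e_t/2$. It is determined by $(\alpha_t,\beta_t)$, and its mean and variance determine that pair.

Assumption (A1) follows from the integral formula and Fubini's theorem. For (A2), the score at position $0$ is the posterior average, over the initial value of $e$, of
$$-2\sum_{j=0}^te_j\prod_{i=0}^{j-1}\frac{1-e_i^2}{2}.$$
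The $j$th term is at most $2^{1-j}$ in absolute value. Each $\Phi_x$ is a $\frac12$-contraction, so $e_j$ converges uniformly in $x$ and in the initial value as the starting time recedes. The score therefore converges uniformly.

The process is 1-dependent with exponential tails. This gives ergodicity and the rest of (A2).

### Part 2: Blocks act on the filter in many independent ways

Fix $r$. At $w=0\in\mathbb R^r$,
$$\partial_{w_j}\Phi_w(e)=2^{j-r}\prod_{i=j}^r(1-e_i^2),\qquad e_0=e,\quad e_i=\tanh(e_{i-1}/2).$$
These $r$ functions of $e$ are linearly independent. To see this, take a nontrivial relation, let $j$ be its first index with a nonzero coefficient, and put $y=e_j$. The relation has the form
$$(1-y^2)\,g\big(\tanh\tfrac y2\big)=\tilde g\big(\tanh\tfrac y2\big),$$
with $g,\tilde g$ analytic on $\mathbb R$ and $g\not\equiv0$. It holds on an interval, hence for all real $y$. As $y\to\infty$, the ratio $(\tilde g/g)(\tanh\frac y2)$ is either bounded or grows exponentially. So it cannot equal $1-y^2$.

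It follows that there is $N_0$ such that no nontrivial combination has $N_0$ zeros in $[-1,1]$. Otherwise, by compactness and Rolle's theorem, a limit of normalized combinations would have a zero of infinite order.

Consequently, for any distinct $e^1,\dots,e^{N_0}\in[-1,1]$, the map
$$w\mapsto\big(\Phi_w(e^i)\big)_{i\le N_0}\tag{10}$$
is an immersion at $w=0$, and hence at almost every $w$.

### Part 3: Lower bound for selective SSMs

Lebesgue's covering theorem [26] states that if no member of a finite open cover of $[0,1]^r$ meets two opposite faces, then some point lies in $r+1$ members. It has the following standard consequence.

*Every continuous map $[0,1]^r\to\mathbb R^{r-1}$ has a fiber with a connected component meeting two opposite faces.*

Indeed, otherwise each fiber has a neighborhood that splits into finitely many disjoint open sets, none meeting opposite faces. Pull back a sufficiently fine cover of the image of multiplicity at most $r$, and split its members in this way. The result contradicts Lebesgue's theorem.

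Fix a domain $\mathcal O$, and consider regular selective SSMs whose layers have dimension at most $n$. We prove the following statement by induction on $q$.

**$(\mathrm P_q)$** *For every $N$ there are $t$, $\delta>0$ and a compact $K\subset\mathcal O_t$ with this property. For every model, $K$ contains $N$ words on which the first $q$ layers have the same states and whose values of $\beta$ are pairwise at least $\delta$ apart.*

For $q=0$, take $N$ distinct points of $\mathcal O_1$.

Assume $(\mathrm P_q)$. Put $r=qn+n^2+n+1$, take $N_0$ from Part 2, and apply $(\mathrm P_q)$ with $N_0$. The tuples $(u_i)\in K^{N_0}$ with $\delta$-separated values of $\beta$ form a compact set.

For each such tuple, choose $w_0$ at which (10), with $e^i=\beta(u_i)$, is an immersion and every $u_iw_0$ lies in $\mathcal O$. There are a closed cube $C$ around $w_0$ and $c>0$ such that
$$u_iC\subset\mathcal O,\qquad\max_i|\beta(u_iw)-\beta(u_iw')|\ge c\,|w-w'|\quad(w,w'\in C),$$
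uniformly over a compact neighborhood of the tuple. Finitely many such neighborhoods cover all tuples. Let $K'$ be the compact set of all the resulting words $u_iw$. Let $\delta'>0$ be the smallest product of $c$ and the side length of $C$.

Now fix a model, its tuple from $(\mathrm P_q)$, and the associated cube $C$. While a block $w$ is read, the first $q$ layers evolve identically after every $u_i$. Layer $q+1$ therefore applies an affine map $\Lambda(w)$ that does not depend on $i$. The map
$$w\mapsto\big(\text{states of the first $q$ layers after }u_1w,\ \Lambda(w)\big)$$
is continuous from $C$ to $\mathbb R^{r-1}$. So it is constant on a connected set $Z$ meeting opposite faces of $C$.

For some $i$, the set $\{\beta(u_iw):w\in Z\}$ is an interval of length at least $\delta'$. For this $i$, all the words $u_iw$ with $w\in Z$ give the same states in the first $q+1$ layers. Choosing $N$ of them with values of $\beta$ spaced $\delta'/N$ apart proves $(\mathrm P_{q+1})$.

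Finally, apply $(\mathrm P_Q)$ with $N=2$. The pairs $(u,u')\in K^2$ with $|\beta(u)-\beta(u')|\ge\delta$ form a compact set. By Part 1, the two predictive densities of each pair differ at some $x$ with $ux,u'x\in\mathcal O$. A finite cover gives $\varepsilon>0$ and a compact set of such extensions on which each pair's log-densities differ by more than $2\varepsilon$. Every model has the same output on some pair, so it errs by more than $\varepsilon$ on that compact set.

Lemma 1 gives $n^+\le2$, and Theorem 1 then forces $n^-=\infty$. ∎

## Appendix B: Details for Linear Gaussian Tasks

### B.1 Proof of Proposition 1

Let $J^\theta$ be the inverse of the covariance operator on $\ell^2(\mathbb Z;\mathbb R^m)$. It is bounded and uniformly positive definite. Its blocks are the Fourier coefficients of the rational function $f_\theta^{-1}$, so they decay exponentially. For a finite interval $I$, the Schur complement formula gives
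$$\nabla\ell_\theta(x_I)=-J^\theta_{II}x_I+J^\theta_{II^c}\big(J^\theta_{I^cI^c}\big)^{-1}J^\theta_{I^cI}\,x_I.\tag{11}$$

Take $I=[-s,t]$ and $x\in\mathcal T_R$. At position $0$, the second term is $O\big(e^{-c\min(s,t)}(s+t)^{3/2}\big)$. So the scores converge as (A2) requires, with
$$\sigma_0^\theta(x)=-\sum_jJ^\theta_{0j}x_j.$$
Given any word, the other coordinates are Gaussian with bounded means and variances, which gives the rest of (A2). Compactness of $\Theta$ gives (A1), and decay of correlations gives ergodicity.

**$1\Rightarrow2$.** Stages 1 and 5 bound $\dim\mathcal F$ using $n^+$ alone. The space $\mathcal F$ contains every entry of every $J^\theta_{0j}$, as a function of $\theta$. Since row rank equals column rank, the $f_\theta^{-1}$ span a finite-dimensional space.

**$2\Rightarrow3$.** Let $J^1,\dots,J^r$ be members of the family that span it. Let a word $w$ occupy an interval $V$ within $awb$. By (11),
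$$\nabla_w\ell_\theta(awb)\in\operatorname{span}_i\{J^i_{VV}w\}+\sum_i\operatorname{range}J^i_{VV^c}.$$
By Kronecker's theorem, a Hankel operator with rational symbol has finite rank. Each $J^i_{VV^c}$ consists of pieces of two such operators, so its rank is bounded independently of $V$. Thus (5) holds for some $\nu$, and Stages 2–6 apply.

**$3\Rightarrow1$.** This is Lemma 1(a). ∎

### B.2 The Correlated-Noise Family

In [1], an AR(1) signal with coefficient $0.9$ is observed in AR(1) noise with unknown coefficient $\rho\in[0.9,0.99]$. With $c=\cos\omega$, the spectral density is
$$f_\rho=\frac1{1.81-1.8c}+\frac{1-\rho^2}{1+\rho^2-2\rho c}.$$
For $\rho>0.9$, the rational function $f_\rho^{-1}$ has a single finite pole, at
$$c(\rho)=\frac{1+\rho^2+1.81(1-\rho^2)}{2\rho+1.8(1-\rho^2)}.$$
This is a nonconstant rational function of $\rho$. Functions with distinct single poles are linearly independent, so the $f_\rho^{-1}$ span an infinite-dimensional space. Hence $n^+=\infty$.
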